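# Softmax and Sinkhorn attention on the same logits: a sharp rank comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinkhorn normalization has been reported to preserve the rank of products of attention matrices better than softmax. We ask how much of this is forced by the normalization itself, by applying both to the same logits along a path of $L$ layers on $n$ tokens. If all but $c$ singular values of the softmax product are at least $\delta\le 1$, we prove that the singular values of the Sinkhorn product sum to at least $n\delta^2/(4(c+1))^L$. No bound on the logits is needed. The exponent of $\delta$ is optimal, and the base $4(c+1)$ is optimal up to a constant factor. We then study exact rank in limits of attention matrices. If softmax loses at most $c\ge1$ dimensions, the least possible Sinkhorn rank is $\lceil n/(c+1)\rceil$ after one layer, of order $1+n/(c+1)^3$ after two, and one after three. At infinite depth only a classical determinant inequality survives: any two lists of negative decay rates that satisfy it strictly occur together, even with independent layers.

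## 1 Introduction

A Transformer mixes its tokens through attention matrices, usually obtained by applying softmax to each row of a matrix of logits (Vaswani et al., 2017). Dong et al. (2021) expand a deep attention network into paths, each carrying a product of such matrices, and show that pure attention drives the tokens towards a rank-one configuration. Sander et al. (2022) replace softmax by Sinkhorn scaling, which makes attention doubly stochastic.

Lapenna et al. (2026) compare the two choices. They bound the Sinkhorn residual from above for small logits, and they measure the second singular value of path products. In trained networks they find Sinkhorn paths collapsing later than softmax paths. For random matrices they see no difference, and they suggest that correlations between layers are responsible. Liu (2026) argues instead that doubly stochastic constraints suppress the second singular value. Upper bounds cannot settle the comparison, since a guarantee that Sinkhorn preserves rank must be a lower bound.

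The matrix scaling literature supplies one such bound. Passing from a row-stochastic matrix to its doubly stochastic scaling multiplies the permanent and the determinant by a factor of at least one. This is the potential argument of Linial et al. (2000); see Friedland and Karlin (1975) for related inequalities and Lavi (2026) for a recent use. A single tiny singular value makes the determinant bound useless. Kwok et al. (2021) and He (2026) control the scaling factors when the input has a spectral gap and sufficiently balanced marginals, and He transfers the gap to the scaled matrix for dense inputs. Those results certify fast mixing, whereas preservation of rank requires many large singular values.

In this paper we fix the logits and ask how much rank Sinkhorn can lose when softmax loses only a little. We are not aware of earlier work on this question. Our contributions are the following.

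1. We bound the nuclear norm of a Sinkhorn path from below in terms of the softmax path, for arbitrary logits and with any number of softmax singular values discarded.
2. We determine the least limiting rank of a Sinkhorn path, given that of the softmax path. The answer is exact at every depth except two, where it is exact up to absolute constants.
3. We show that the determinant inequality is the only relation between the asymptotic decay rates of the two paths, apart from boundary cases.

## 2 Preliminaries

Let $n\ge2$. We write $J_q$ for the $q\times q$ matrix with all entries $1/q$, and set $J=J_n$ and $U=I-J$. The diagonal matrix with diagonal $v$ is $D_v$. Singular values are ordered as $\sigma_1\ge\dots\ge\sigma_n$, and $\|M\|_*=\sum_k\sigma_k(M)$ is the nuclear norm. The corank of an $n\times n$ matrix is $n$ minus its rank.

For logits $A\in\mathbb R^{n\times n}$, let $S=\mathrm{softmax}(A)$, and let $P=\mathrm{Sinkhorn}(A)$ be the unique doubly stochastic diagonal scaling of $(e^{A_{ij}})$ (Sinkhorn, 1964). Both are diagonal scalings of the same matrix, so
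$$S=D_{Pv}^{-1}\,P\,D_v\qquad\text{for some } v\in\mathbb R^n_{>0}.\tag{1}$$
Conversely, every positive doubly stochastic $P$ and positive $v$ arise in this way, from $A_{ij}=\log(P_{ij}v_j)$. We use two known facts.

**Lemma 1 (Determinant).** *We have $\det S=\kappa\det P$, where $\kappa=\prod_i v_i/(Pv)_i\in(0,1]$.*

*Proof.* The identity follows from (1). By AM–GM, $(Pv)_i\ge\prod_jv_j^{P_{ij}}$. Multiply over $i$ and use the column sums of $P$. ∎

**Lemma 2 (Continuity; cf. Sinkhorn, 1972).** *If positive matrices $M_k$ converge to a doubly stochastic matrix $P$, so do their doubly stochastic scalings.*

*Proof.* The scaling of $M_k$ minimizes $D(X\|M_k)=\sum_{ij}\big(X\log(X/M_k)-X+M_k\big)_{ij}$ over doubly stochastic $X$. Now $D(P\|M_k)\to0$, and $D(X\|M)\ge\sum_{ij}(\sqrt{X_{ij}}-\sqrt{M_{ij}})^2$. ∎

Logits $A_1,\dots,A_L$ give the two *path products*
$$\mathbf S=S_L\cdots S_1,\qquad \mathbf P=P_L\cdots P_1.$$
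Any sequence of logits occurs in a network with skip connections, under either normalization. It suffices to let queries and keys read a one-hot positional code that the values never modify. The collapse statistic of Lapenna et al. (2026) is $\sigma_2/\sigma_1$ of the path product. Note that $\sigma_1(\mathbf P)=1$ and $1\le\sigma_1(\mathbf S)\le\sqrt n$.

For finite logits, $S$ and $P$ have the same algebraic rank, but their singular values may be very different. A *limit pair* is a limit of pairs $(\mathrm{softmax}(A),\mathrm{Sinkhorn}(A))$. A *limit path* is a pair $(\mathbf S,\mathbf P)$ formed from $L$ limit pairs. By compactness, these are exactly the limits of pairs of path products. Their ranks count the singular values that stay away from zero. Define
$$p_L(n,c)=\min\{\operatorname{rank}\mathbf P:\ (\mathbf S,\mathbf P)\text{ a limit path of depth }L,\ \operatorname{rank}\mathbf S\ge n-c\}.$$

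A large bias on one key sends softmax to rank one and leaves Sinkhorn unchanged. So only one direction of comparison is possible, and we address two questions about it.

1. If $\mathbf S$ loses at most $c$ dimensions, how much of the spectrum of $\mathbf P$ must survive?
2. As $L\to\infty$, which decay rates can the two paths have simultaneously?

## 3 Main theoretical results

For $0\le c\le n-1$, put $\delta_c(M)=\big(\sigma_1(M)\cdots\sigma_{n-c}(M)\big)^{1/n}$. This is at least $\min\{1,\sigma_{n-c}(M)\}$.

**Theorem 1 (Finite logits, any depth).** *For all logits $A_1,\dots,A_L$ and every integer $0\le c\le n-1$,*
$$\boxed{\ \|\mathbf P\|_*\ \ge\ \frac{n\,\delta_c(\mathbf S)^2}{\big(4(c+1)\big)^L}\ }$$

In particular, if $\sigma_{n-c}(\mathbf S)\ge\delta$ with $0<\delta\le1$, the Sinkhorn path cannot have bounded nuclear norm before depth about $\log(n\delta^2)/\log(4(c+1))$. Section 4 shows that the base cannot be lowered below $c$, and that the exponent $2$ cannot be lowered. If the surviving softmax singular values may be arbitrarily small, the guarantee ends much sooner.

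**Theorem 2 (Limiting ranks).** *We have $p_L(n,0)=n$ for every $L$. For $1\le c\le n-1$,*
$$\boxed{\ p_1(n,c)=\Big\lceil\frac n{c+1}\Big\rceil,\qquad p_2(n,c)\asymp 1+\frac n{(c+1)^3},\qquad p_L(n,c)=1\quad(L\ge3)\ }$$
*where the implied constants are absolute.*

Thus if softmax loses a single dimension, Sinkhorn keeps at least half of the dimensions after one layer and a fixed fraction after two. After three layers it can be exactly uniform. Iterating the one-layer answer would suggest the exponent $2$ at depth two, but a cancellation between the layers raises it to $3$.

We turn to infinite depth. The *nontrivial spectrum* of a positive stochastic matrix is its list of eigenvalues other than $1$.

**Theorem 3 (Joint spectra).** *For every $n$ and $\kappa_0\in(0,1)$ there is $\varepsilon>0$ with the following property. Let $\lambda$ and $\mu$ be lists of $n-1$ nonzero complex numbers of modulus at most $\varepsilon$, each closed under conjugation, such that*
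$$\boxed{\ 0<\frac{\mu_1\cdots\mu_{n-1}}{\lambda_1\cdots\lambda_{n-1}}\le\kappa_0\ }$$
*Then for some $A$, the nontrivial spectra of $\mathrm{Sinkhorn}(A)$ and $\mathrm{softmax}(A)$ are $\lambda$ and $\mu$ respectively.*

As in Lapenna et al. (2026), we model a skipped layer by an identity factor in both paths. Let $\gamma_k^S=\lim_L L^{-1}\log\sigma_k(\mathbf S)$, and define $\gamma_k^P$ likewise.

**Corollary 1 (Infinite depth).** *Whenever these limits exist, they are nonpositive and*
$$\boxed{\ \gamma_2^S+\dots+\gamma_n^S\ \le\ \gamma_2^P+\dots+\gamma_n^P\ }$$
*Conversely, any two nonincreasing lists of $n-1$ negative reals that satisfy this inequality strictly are almost surely the rates of a path with independent, identically distributed layers. Each layer either uses one fixed logit matrix or is skipped.*

The rate of the statistic $\sigma_2/\sigma_1$ is $\gamma_2$. For $n\ge3$, either normalization can therefore collapse faster than the other by any prescribed factor, without statistical dependence between layers.

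### 3.1 Proof Sketch

**Matchings.** Let $\mathrm{mat}_k(M)$ be the largest product of $k$ entries of $M$ in distinct rows and columns. Large singular values of $S$ force a heavy matching of size $n-c$. The main step is to complete it to a heavy perfect matching of $P$, although the entries of $P$ on the original matching may be arbitrarily small.

**Proposition 1.** *If $S$ and $P$ come from the same logits, then*
$$\mathrm{mat}_n(P)\ge\big(e(c+1)\big)^{-n}\,\mathrm{mat}_{n-c}(S).$$

We split $P$ into a circulation and an acyclic flow of value at most $c$. The unknown vector $v$ cancels on the circulation, and the flow has small entropy. Theorem 1 follows because $\mathrm{mat}_n$ is supermultiplicative (Appendix A).

**The load of a doubly stochastic matrix.** A *schedule* for a doubly stochastic $P$ consists of partitions $R_1,\dots,R_T$ of the rows and $C_1,\dots,C_T$ of the columns, with empty parts allowed, such that $P[R_t,C_u]=0$ for $u<t$. We call $t$ the *time* of the rows in $R_t$ and of the columns in $C_t$. Set
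$$f_t=|R_{<t}|-|C_{<t}|,\qquad\rho_t=\operatorname{rank}P[R_t,C_t].$$
The columns in $C_{<t}$ receive all their mass from $R_{<t}$, so $f_t$ is the total mass of $P[R_{<t},C_{\ge t}]$. The *load* of the schedule is $\max_t(f_t+|R_t|-\rho_t)$, and $\operatorname{load}(P)$ is the minimum over schedules.

**Proposition 2.** *For every doubly stochastic $P$, the least corank of a matrix $S$ such that $(S,P)$ is a limit pair equals $\operatorname{load}(P)$.*

This removes softmax from the problem (Appendix B). Theorem 2 then becomes a statement about products of matrices of small load (Appendix C).

**Spectra.** Near the uniform matrix, $P=J+tE$ with $E$ in the tangent space used by Lapenna et al. (2026). With a bias on one key, $S$ acts to first order as $t$ times a multiple of $E$ with one column rescaled. This lets us prescribe the two characteristic polynomials separately, except for their constant terms (Appendix D). The statement was suggested by the factorization theorem of Sourour (1986), where a determinant is also the only obstruction to prescribing two spectra.

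## 4 Examples

In place of numerical experiments we give explicit paths, all built from one layer. Partition the tokens into ordered blocks $B_1,\dots,B_T$ of size $q$, and let $t(i)$ be the index of the block containing $i$. Let $\phi$ map each $B_t$ with $t\ge2$ bijectively onto $B_{t-1}$. Take logits $\beta A$, where
$$A_{ij}=0\ \text{ if }t(i)=t(j),\qquad A_{ij}=1\ \text{ if }j=\phi(i),\qquad A_{ij}=-2n\ \text{ otherwise.}$$
As $\beta\to\infty$, softmax sends each $i\notin B_1$ to $\phi(i)$ with weight one.

Adding $2(t(j)-t(i))$ to $A_{ij}$ does not affect Sinkhorn, and it makes every entry outside the diagonal blocks negative. By Lemma 2, Sinkhorn therefore converges to averaging within blocks. We call this limit pair a *shift layer*.

### 4.1 Dependence on depth

Let $n=2^L$ with $L\ge3$, and let layer $\ell$ be a shift layer whose blocks pair the tokens that differ only in bit $\ell$. Then $\mathbf P=J$. The composition of the maps $\phi$ is injective, and it is undefined on at most $2L$ tokens. So $\mathbf S$ contains a permutation submatrix of order $n-2L$. With 1024 tokens and ten layers, Sinkhorn is exactly uniform while softmax has at least 1004 singular values of size at least one.

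To test Theorem 1 at fixed $c\ge2$, take the tokens $[h]\times[c]^L$ together with two extra blocks $F,G$ of size $c$. The blocks of layer $\ell$ are $F$, $G$ and the lines in the $\ell$-th direction of $[c]^L$. Put $F$ first and $G$ last in odd layers, and the reverse in even layers.

The range of each $\phi$ is now the domain of the next one applied. Hence $\mathbf S$ contains a permutation submatrix of order $n-c$, and
$$\delta_c(\mathbf S)\ge1,\qquad\|\mathbf P\|_*=h+2=\frac{n-2c}{c^L}+2.$$
Letting $h\to\infty$ shows that no base below $c$ is possible.

### 4.2 Dependence on the softmax singular values

Let $n\ge8$ be a power of two, $\mathcal H$ a Hadamard matrix of order $n/2$, and $E=\mathcal H\otimes\mathrm{diag}(1,-1)$. Let layers 1 and 3 be shift layers with $P_1=P_3=I\otimes J_2$, and put
$$S_2=P_2=J+\frac{UEU}{5n}.$$
This matrix is positive and doubly stochastic. Since $P_3EP_1=0$ and $U$ commutes with $P_1=P_3$, we get $\mathbf P=J$.

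The matrix $S_2$ differs from $E/(5n)$ by rank at most two, so $\sigma_{n-2}(S_2)\ge1/(5\sqrt{2n})$. Also $\sigma_{n-2}(S_1)\ge1$ and $\sigma_{n-2}(S_3)\ge1$. The inequality $\sigma_{n-a-b}(XY)\ge\sigma_{n-a}(X)\sigma_{n-b}(Y)$ gives $\delta_6(\mathbf S)\ge1/(5\sqrt{2n})$, while $\|\mathbf P\|_*=1$. So Theorem 1 fails for every exponent below $2$, even with a constant depending on $c$ and $L$.

## 5 Limitations

1. **Scope.** We compare path products on equal logits, with Sinkhorn run to convergence. Separately trained networks have different logits, so our results do not contradict the measurements of Lapenna et al. (2026). Our extremal logits may be large and of high rank.
2. **Constants and boundary cases.** The constants for $p_2$ are far apart, and $\varepsilon$ in Theorem 3 is not explicit. The converse in Corollary 1 does not treat zero rates, infinite rates or equality of the two sums.

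## 6 Conclusion

On equal logits, Sinkhorn does inherit rank from softmax. Each layer can cost a factor proportional to the number of dimensions that softmax loses, and this cost is attained. For limiting ranks, the guarantee lasts exactly two layers. At infinite depth, Sinkhorn is only guaranteed to contract volume no faster than softmax. A lasting advantage in the second singular value must therefore depend on properties of the logits. It would be interesting to know whether a small head dimension is such a property.

# Appendices

## A Matchings and the proof of Theorem 1

We use Horn's inequality $\prod_{i\le k}\sigma_i(XY)\le\prod_{i\le k}\sigma_i(X)\sigma_i(Y)$ (Horn and Johnson, 1991, §3.3).

**Lemma 3.** *If $S$ is positive and row-stochastic, then $\prod_{i\le k}\sigma_i(S)^2\le(n/k)^k\,\mathrm{mat}_k(S)$.*

*Proof.* Maximize $\sum X_{ij}\log S_{ij}$ over nonnegative $X$ with row and column sums at most one and total mass $k$. This flow polytope has integral vertices, so the maximum is $\log\mathrm{mat}_k(S)$. Linear programming duality gives $\lambda>0$ and $x_i,y_j\ge1$ with
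$$S_{ij}\le\lambda x_iy_j,\qquad\mathrm{mat}_k(S)=\lambda^k\prod_ix_i\prod_jy_j.$$
Put $B=D_x^{-1/2}SD_y^{-1/2}$. Then $\|B\|_F^2\le\lambda\sum S_{ij}=\lambda n$, so AM–GM gives $\prod_{i\le k}\sigma_i(B)^2\le(\lambda n/k)^k$. Since $x_i,y_j\ge1$, Horn's inequality bounds $\prod_{i\le k}\sigma_i(S)^2$ by this quantity times $\prod_ix_i\prod_jy_j$. ∎

**Proof of Proposition 1.** Permute the rows and columns of both matrices so that an optimal matching of $S$ consists of the entries $S_{ii}$ with $i\in\mathcal I=\{1,\dots,n-c\}$.

*Removing a circulation.* Consider matrices $G$ supported on $\mathcal I\times\mathcal I$ with $0\le G\le P$ entrywise and $G\mathbf 1=G^\top\mathbf 1$. Choose one of maximal total mass, and put $g=G\mathbf 1$ and $F=P-G$.

The positive entries of $F$ in $\mathcal I\times\mathcal I$ form no directed cycle or loop, since mass along one could be added to $G$. In particular $g_i\ge P_{ii}>0$ on $\mathcal I$. Relabel $\mathcal I$ so that $F_{ij}=0$ whenever $j\le i\le n-c$. The matrix
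$$X=F+D_g$$
is doubly stochastic, and its two summands have disjoint supports.

*Entropy.* Let $a(i)=i+c$ for $i\in\mathcal I$, and $a(i)=i-(n-c)$ otherwise. This is a permutation of $[n]$. Draw $(i,j)$ with probability $X_{ij}/n$, and put $Z=j-a(i)+c$. Then $Z$ is a nonnegative integer, and $\mathbb EZ=c$ because both marginals are uniform. The geometric law has maximal entropy for a given mean, so
$$-\frac1n\sum_{ij}X_{ij}\log X_{ij}=H(Z\mid i)\le H(Z)\le(c+1)\log(c+1)-c\log c\le\log\big(e(c+1)\big).\tag{2}$$

*Cancelling the scaling.* For $i\in\mathcal I$, Jensen's inequality and (1) give
$$\sum_jG_{ij}\log\frac{v_j}{v_i}\le g_i\log\frac{(Pv)_i}{g_iv_i}=g_i\log\frac{P_{ii}}{g_iS_{ii}}.$$
The left sides sum to zero because $G\mathbf 1=G^\top\mathbf 1$. Using $g_i\le1$ and $\log S_{ii}\le0$, we obtain
$$\sum_{i\in\mathcal I}g_i\log P_{ii}\ge\sum_{i\in\mathcal I}g_i\log g_i+\log\mathrm{mat}_{n-c}(S).$$
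Also $\sum F_{ij}\log P_{ij}\ge\sum F_{ij}\log F_{ij}$. Adding the two inequalities and applying (2) gives
$$\sum_{ij}X_{ij}\log P_{ij}\ge\log\mathrm{mat}_{n-c}(S)-n\log\big(e(c+1)\big).$$
By Birkhoff's theorem, $X$ is an average of permutation matrices. So the left side is at most $\log\mathrm{mat}_n(P)$. ∎

**Proof of Theorem 1.** Let $k=n-c$. We have $(n/k)^{k/n}\le e^{1/e}$ and $e^{1+1/e}<4$. Lemma 3 and Proposition 1 therefore give
$$\mathrm{mat}_n(P_\ell)^{1/n}\ge\frac{\delta_c(S_\ell)^2}{4(c+1)}.$$
Composing permutations shows that $\mathrm{mat}_n(\mathbf P)\ge\prod_\ell\mathrm{mat}_n(P_\ell)$. Horn's inequality gives $\prod_\ell\delta_c(S_\ell)\ge\delta_c(\mathbf S)$. Finally, for an optimal permutation $\pi$,
$$\|\mathbf P\|_*\ge\sum_i\mathbf P_{i\pi(i)}\ge n\,\mathrm{mat}_n(\mathbf P)^{1/n}.\qquad∎$$

## B The load of a doubly stochastic matrix

The quantity maximized in the load can be written as
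$$f_t+|R_t|-\rho_t=|R_{\le t}|+|C_{\ge t}|-n-\rho_t.$$
Reversing time shows that $\operatorname{load}(P^\top)=\operatorname{load}(P)$.

Call a schedule *reduced* if every row of every block $P[R_t,C_t]$ is nonzero. Moving each row to the first time at which it has a nonzero entry produces a reduced schedule. This does not increase any $|R_{\le t}|$ or decrease any $\rho_t$. So some optimal schedule is reduced.

**Proof of Proposition 2.** *Lower bound.* Let $(S^{(k)},P^{(k)})\to(S,P)$. By (1), $S^{(k)}_{ij}=P^{(k)}_{ij}v^{(k)}_j/a^{(k)}_i$, where $a^{(k)}=P^{(k)}v^{(k)}$.

Pass to a subsequence along which all ratios of the $2n$ numbers $a_i^{(k)},v_j^{(k)}$ converge in $[0,\infty]$. Group together those whose ratio has a finite positive limit, and order the groups from largest to smallest. This assigns a time to each row and column. For $i\in R_t$ and $j\in C_u$:

- If $u<t$, then $v_j^{(k)}/a_i^{(k)}\to\infty$, so $P_{ij}=0$. Thus we have a schedule.
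- If $u>t$, then $v_j^{(k)}/a_i^{(k)}\to0$, so $S_{ij}=0$.
- The block $S[R_t,C_t]$ is a positive diagonal scaling of $P[R_t,C_t]$.

Hence $S[R_{\le t},C_{\ge t}]$ has rank $\rho_t$, and $\operatorname{rank}S\le\rho_t+|R_{>t}|+|C_{<t}|$. So the corank of $S$ is at least $f_t+|R_t|-\rho_t$ for every $t$.

*Upper bound.* Fix a reduced optimal schedule. We build a nonnegative matrix $K$ with $K[R_t,C_t]=P[R_t,C_t]$ and $K[R_t,C_u]=0$ for $u>t$. Choosing the other entries is a case of maximal rank completion (Cohen et al., 1989), which we carry out directly.

Write $K_t=K[R_{\le t},C_{\le t}]$. Select $\rho_t$ rows of $R_t$ that span the row space of $P[R_t,C_t]$, and set them to zero on $C_{<t}$. In the other rows of $R_t$, place standard basis vectors on $C_{<t}$ that enlarge the row space of $K_{t-1}$ for as long as possible, and zeros afterwards. Then
$$\operatorname{rank}K_t=\operatorname{rank}K_{t-1}+\rho_t+\min\{|R_t|-\rho_t,\ |C_{<t}|-\operatorname{rank}K_{t-1}\}.$$
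So $d_t=|R_{\le t}|-\operatorname{rank}K_t$ satisfies $d_t=\max\{d_{t-1},\,f_t+|R_t|-\rho_t\}$, with $d_0=0$. Thus $K$ has corank $\operatorname{load}(P)$. It has no zero row, since the schedule is reduced.

For $i\in R_t$ and $j\in C_u$, define logits by
$$e^{A_{ij}}=\begin{cases}K_{ij}+\epsilon^T,&u\le t,\\ \epsilon^{u-t}P_{ij}+\epsilon^T,&u>t.\end{cases}$$
As $\epsilon\to0$, softmax converges to the row normalization of $K$. The diagonal scaling $\epsilon^{t-u}e^{A_{ij}}$ converges to $P_{ij}$, so Sinkhorn converges to $P$ by Lemma 2. ∎

## C Proof of Theorem 2

The inequality $|\det\mathbf S|\le|\det\mathbf P|$ passes to limits, which gives $p_L(n,0)=n$. Assume from now on that $c\ge1$. If $\mathbf S$ has corank at most $c$, so does every factor. Every $P_\ell$ then has load at most $c$, by Proposition 2.

### C.1 One layer

In a reduced schedule of load at most $c$, every nonempty $R_t$ satisfies
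$$\rho_t\ge\max\{1,|R_t|-c\}\ge\frac{|R_t|}{c+1}.\tag{3}$$
Block triangularity gives $\operatorname{rank}P\ge\sum_t\rho_t\ge n/(c+1)$.

Conversely, a direct sum of $\lceil n/(c+1)\rceil$ blocks $J_q$ with $q\le c+1$ has load at most $c$. Proposition 2 supplies the corresponding $S$. ∎

### C.2 Two layers: the lower bound

We need a consequence of the standard fact that the trace of a stochastic matrix is at most its rank.

**Lemma 4.** *Let $\nu_1,\dots,\nu_h$ be nonzero nonnegative vectors in a subspace of dimension at most $r$. Suppose that $\nu_\alpha$ has at least a fraction $\eta$ of its mass on a set $\Gamma_\alpha$, and that each coordinate lies in at most $D$ of these sets. Then $h\le Dr/\eta$.*

*Proof.* Normalize the vectors to have mass one. Then $h\eta\le D\sum_j\max_\alpha\nu_\alpha(j)$. The last sum is the trace of the stochastic matrix whose $j$-th row is a vector attaining the $j$-th maximum. This matrix has at most $r$ nonzero eigenvalues, all of modulus at most one. ∎

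Write $P=P_1$ and $\widetilde P=P_2^\top$, so that $\mathbf P=\widetilde P^\top P$. Let $r=\operatorname{rank}\mathbf P\ge1$. Fix reduced schedules of load at most $c$ for both matrices, and write $P(R,C)$ for the total mass of $P[R,C]$.

If $R$ and $C$ are the rows and columns of an interval of times, then $f_t\le c$ gives
$$P(R,C^c)\le c,\qquad P(R^c,C)\le c.\tag{4}$$
The same holds for $\widetilde P$.

Put $k=34c$, and call a time of $P$ *big* if $|R_t|\ge k$. Let $N$ be the number of big times, $\mathcal I$ the set of their rows, and $\mathcal C$ the set of columns of all other times. Define $\widetilde N$ and $\widetilde{\mathcal I}$ likewise. After transposing $\mathbf P$ if necessary, we may assume $N\le\widetilde N$. Set $x=2n-|\mathcal I|-|\widetilde{\mathcal I}|$.

**Step 1: Sylvester's inequality.** By (3),
$$\operatorname{rank}P\ge|\mathcal I|-cN+\frac{n-|\mathcal I|}{c+1},$$
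and similarly for $\widetilde P$. Since $r\ge\operatorname{rank}P+\operatorname{rank}\widetilde P-n$,
$$r\ge n-x-c(N+\widetilde N)+\frac x{c+1}.\tag{5}$$

**Step 2: Localizing the rows outside $\mathcal I$.** For $i\notin\mathcal I$, let $\Gamma_i$ consist of the columns in $\mathcal C$ whose time $u$ is at least the time of $i$ and satisfies $P(i,C_{\ge u})\ge\frac12$. The times with these two properties form an interval that carries at least half of row $i$. Hence
$$P(i,\Gamma_i)\ge\tfrac12-P(i,\mathcal C^c).$$
A column of $\mathcal C$ at time $u$ lies in at most $|R_u|+2f_u\le36c$ of the sets $\Gamma_i$. Also, (4) applied to each big time gives
$$P(\mathcal I^c,\mathcal C^c)+P(\mathcal I,\mathcal C)\le2cN.\tag{6}$$

**Step 3: Counting windows.** Scan the times of $\widetilde P$ in order, and close a window as soon as it contains at least $k$ rows outside $\mathcal I$. Let $W_1,\dots,W_h$ be the row sets of the closed windows.

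Let $y_\alpha\in[0,1]^n$ be the sum of the columns of $\widetilde P$ in window $\alpha$. The vector $y_\alpha^\top P$ is a sum of rows of $\mathbf P$. Let $\nu_\alpha$ be its restriction to $\mathcal C$, and put
$$w_\alpha=|W_\alpha\setminus\mathcal I|\ge k,\qquad e_\alpha=P(W_\alpha\setminus\mathcal I,\mathcal C^c)+P(W_\alpha\cap\mathcal I,\mathcal C).$$
By (4), the entries of $y_\alpha$ outside $W_\alpha$ sum to at most $c$, and so do the entries of $\mathbf 1-y_\alpha$ inside $W_\alpha$. Therefore
$$\nu_\alpha(\mathcal C)\le w_\alpha+e_\alpha+c,\qquad\nu_\alpha\Big(\bigcup_{i\in W_\alpha\setminus\mathcal I}\Gamma_i\Big)\ge\frac{w_\alpha}2-e_\alpha-c.$$

If $e_\alpha\le k/8$, the union carries at least one fifth of the mass of $\nu_\alpha$. Each column lies in at most $36c$ of these unions, so Lemma 4 bounds the number of such windows by $180cr$. By (6), at most $16cN/k$ windows have $e_\alpha>k/8$. Thus
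$$h\le180cr+16cN/k.$$

**Step 4: Conclusion.** Let $\Omega=\sum_t\min\{k,|\widetilde R_t\setminus\mathcal I|\}$. Each closed window contributes at most $2k$, and the remaining times contribute at most $k$. Hence
$$\Omega\le2kh+k\le12274\,c^2r+32c\widetilde N.$$
On the other hand, a big time of $\widetilde P$ contributes at least $k-|\widetilde R_t\cap\mathcal I|$, and any other time contributes $|\widetilde R_t|-|\widetilde R_t\cap\mathcal I|$. So
$$\Omega\ge k\widetilde N+n-|\widetilde{\mathcal I}|-|\mathcal I|=34c\widetilde N+x-n.$$
Together these give $x-n+2c\widetilde N\le12274\,c^2r$. By (5), $x\le12275\,c^2(c+1)r$.

Finally $c(N+\widetilde N)\le2cn/k=n/17$, so (5) also gives $16n/17\le r+x$. We conclude that
$$r\ge\frac{n}{14000\,(c+1)^3}.\qquad∎$$

### C.3 Two layers: the construction

Let $q=\min\{\lfloor c/2\rfloor,\lfloor(n-1)^{1/3}\rfloor\}$. If $q\le2$, then $c\le5$ or $n\le27$, and the trivial bound $p_2\le n\le216\,(1+n/(c+1)^3)$ suffices. Assume $q\ge3$, and put
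$$h=\Big\lceil\frac{n-1}{q^2+q(q-1)^2}\Big\rceil,\qquad g=n-1-hq^2.$$
The denominator lies between $2q^2$ and $q^3-1$. Hence $h\ge2$ and $1\le g\le hq(q-1)^2$.

**The cancellation.** On $\mathbb R^h\otimes\mathbb R^q\otimes\mathbb R^q$, let $B_1=I\otimes I\otimes J_q$ and $B_2=I\otimes J_q\otimes I$. Their product has rank $h$, and their common kernel has dimension $h(q-1)^2$.

Let $B$ be a $g\times g$ direct sum of $\lceil g/q\rceil$ uniform blocks of size at most $q$. It is an orthogonal projection of rank at most $h(q-1)^2$. So $B=V^\top V$ for some $V$ with $B_1V=B_2V=0$, and the entries of $V$ lie in $[-1,1]$. Then
$$Z_1=\begin{pmatrix}B_1&\epsilon V\\0&\epsilon^2I\end{pmatrix},\qquad Z_2=\begin{pmatrix}B_2&0\\-\epsilon V^\top&B\end{pmatrix}\qquad\text{satisfy}\qquad Z_2Z_1=\begin{pmatrix}B_2B_1&0\\0&0\end{pmatrix}.$$

**Making the factors doubly stochastic.** Add rank-one matrices to form
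$$Z_1'=Z_1+\begin{pmatrix}0&\epsilon\mathbf 1\mathbf 1^\top\\0&J_g\end{pmatrix},\qquad Z_2'=Z_2+\begin{pmatrix}0&0\\\epsilon\mathbf 1\mathbf 1^\top&0\end{pmatrix}.$$
These are nonnegative, and they converge to doubly stochastic matrices of order $n-1$ as $\epsilon\to0$.

Fix $\theta=1-1/(2n)$ and a small $\epsilon>0$. Then $\theta Z'_\ell$ has row and column sums at most one, and total mass $M_\ell\ge n-2$. Append a column holding the row deficits, a row holding the column deficits, and the corner entry $M_\ell-(n-2)$. The result $P_\ell$ is doubly stochastic.

The product $Z_2'Z_1'$ has rank at most $h+2$. The leading block of $P_2P_1$ is $\theta^2Z_2'Z_1'$ plus a matrix of rank at most one. Therefore $\operatorname{rank}(P_2P_1)\le h+5$.

**The loads.** In both schedules, put the new row alone at the first time and the new column alone at the last. In between:

- For $P_1$, list the blocks of $B_1$, followed by the single invertible block $\theta(\epsilon^2I+J_g)$.
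- For $P_2$, list the blocks of $B$, followed by those of $B_2$.

In each case $f_t=1$ after the first time, so the load is at most $q$. Proposition 2 gives $S_1,S_2$ whose product has corank at most $2q\le c$.

It remains to bound $h\le1+3(n-1)/(2q^3)$. If $q=\lfloor c/2\rfloor$, then $c+1\le8q/3$, so $h\le1+29n/(c+1)^3$. Otherwise $n-1<(4q/3)^3$, so $h<5$. In all cases,
$$p_2(n,c)\le216\Big(1+\frac n{(c+1)^3}\Big).\qquad∎$$

### C.4 Three or more layers

Since $(I,I)$ is a limit pair, it suffices to treat $L=3$ and $c=1$. The case $n=2$ follows from C.1, so let $n\ge3$.

Let $P_3$ average $\lfloor n/2\rfloor$ disjoint pairs of tokens, and let $P_1$ average $\lfloor(n-1)/2\rfloor$ disjoint pairs. Both fix the remaining tokens. The subspaces $\ker P_3$ and $\mathcal V=\operatorname{im}(UP_1)$ of $\mathbf 1^\perp$ then have the same dimension $\lfloor n/2\rfloor$.

Both matrices are singular and have load at most one. By Proposition 2 and Lemma 1, they belong to limit pairs in which $S_1$ and $S_3$ have corank exactly one. Let $\xi$ span $\ker S_3$, and let $\eta$ span $\ker S_1^\top$. Since $S_1\mathbf 1=\mathbf 1$, we have $\eta\perp\mathbf 1$.

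Adding key biases to layer 3 leaves $P_3$ unchanged and replaces $\xi$ by $D\xi$, for any positive diagonal $D$ we choose. The span of these vectors contains a standard basis vector $e_j$, and $P_3e_j$ is not constant because $n\ge3$. We may therefore assume that $P_3\xi$ is not constant, that is, $U\xi\notin\ker P_3$.

Choose an automorphism $F$ of $\mathbf 1^\perp$ with
$$F(\ker P_3)=\mathcal V,\qquad\eta^\top FU\xi\ne0.$$
This is possible because $FU\xi$ can be any vector of $\mathbf 1^\perp\setminus\mathcal V$, and that set spans $\mathbf 1^\perp$.

For small $\epsilon>0$, the matrix $S_2=P_2=J+\epsilon F^{-1}U$ is positive and doubly stochastic. Then
$$P_3P_2P_1=J+\epsilon P_3F^{-1}UP_1=J.$$
On the other hand, $\eta^\top S_2^{-1}\xi=\epsilon^{-1}\eta^\top FU\xi\ne0$. So $\xi\notin S_2(\operatorname{im}S_1)$, and $S_3S_2S_1$ has rank $n-1$. ∎

## D Proofs of Theorem 3 and Corollary 1

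**Proof of Theorem 3.** Put $m=n-1$. For $w\in[0,1)$, let
$$v=(1,\dots,1,w)^\top,\qquad\bar v=\frac{n-1+w}n,\qquad\pi=\frac v{n\bar v},\qquad\omega=\frac w{\bar v}<1.$$
Fix $w_0<1$ so close to $1$ that $w/\bar v^{\,n}>\kappa_0$ at $w=w_0$. We restrict $w$ to $[0,w_0]$.

*Linearization.* Let $P=J+tE$ with $E=UEU$, and define $S$ by (1). For small $t$ this makes sense even at $w=0$. Expanding in $t$ gives
$$S=\mathbf 1\pi^\top+tEG+O(t^2),\qquad G=n(D_\pi-\pi\pi^\top).$$
Since $S\mathbf 1=\mathbf 1$, the nontrivial spectrum of $S$ is $t$ times the spectrum of $Y=t^{-1}USU|_{\mathbf 1^\perp}$. The map $Y$ is smooth in $(t,E,w)$ up to $t=0$, where it equals $EG$.

Take an orthonormal basis of $\mathbf 1^\perp$ whose last vector is proportional to $Ue_n$. In this basis, $E$ is an arbitrary real $m\times m$ matrix and $G=\bar v^{-1}\mathrm{diag}(1,\dots,1,\omega)$.

Let $\psi$ and $\varphi$ be the characteristic polynomials of $E$ and of its leading principal submatrix of order $m-1$. Linearity of the determinant in the last column gives
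$$\det\big(zI-\bar v\,EG\big)=\omega\,\psi(z)+(1-\omega)\,z\,\varphi(z).\tag{7}$$

*Prescribing $\psi$ and $\varphi$.* We border a companion matrix, as in Farahat and Ledermann (1958). Let $\psi$ and $\varphi$ be real and monic, of degrees $m$ and $m-1$. Write
$$\varphi=z^{m-1}+\sum_{i<m}\alpha_iz^{i-1},\qquad\psi=(z+\beta_m)\varphi+\sum_{i<m}\beta_iz^{i-1}.$$
Put ones on the subdiagonal of $E$. Set $E_{i,m-1}=-\alpha_i$ for $i<m$ and $E_{im}=-\beta_i$ for $i\le m$, with zeros elsewhere. This matrix has the required two polynomials, and it depends polynomially on their coefficients.

*All coefficients but the last.* Index the coefficients of a monic polynomial so that the $k$-th multiplies the power $k$ below the leading one. By (7), for $1\le k<m$ the $k$-th coefficient of the characteristic polynomial of $Y$ is
$$\bar v^{-k}\big(\omega\psi_k+(1-\omega)\varphi_k\big)+\mathcal R_k(t,w,\psi,\varphi).$$
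Here $\mathcal R$ and its derivatives in $\varphi$ are $O(t)$, uniformly for $w\le w_0$ and for $\psi,\varphi$ in compact sets.

Let $\psi_1,\dots,\psi_m$ and targets $b_1,\dots,b_{m-1}$ lie in $[-1,1]$. Matching the targets amounts to the fixed-point equation
$$\varphi_k=\frac{\bar v^{\,k}(b_k-\mathcal R_k)-\omega\psi_k}{1-\omega},\qquad1\le k<m.$$
The denominator is bounded away from zero on $[0,w_0]$. So for all sufficiently small $t$, independently of $\psi$, $b$ and $w$, the right side is a contraction of a fixed closed ball. Its fixed point is continuous in $w$. For small $t$, the matrix $P$ is also positive.

*The last coefficient.* Along this solution,
$$\kappa(w)=\frac{w}{\prod_i(Pv)_i}=\frac{w}{\bar v^{\,n}}+O(t)$$
is continuous and vanishes at $w=0$. Fix $t\in(0,1)$ so small that, in addition, $\kappa(w_0)>\kappa_0$ for all admissible $\psi$ and $b$. Then $\kappa(w)$ takes every value in $(0,\kappa_0]$ at some $w>0$.

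Now choose $\varepsilon$ so small that every monic polynomial of degree $m$ with roots of modulus at most $\varepsilon/t$ has its other coefficients in $[-1,1]$. Take $\psi$ with roots $\lambda_i/t$, and take $b$ from the polynomial with roots $\mu_i/t$. Choose $w>0$ with $\kappa(w)=\prod\mu_i/\prod\lambda_i$.

Then $P$ has nontrivial spectrum $\lambda$. The characteristic polynomial of $Y$ has the desired first $m-1$ coefficients by construction, and the desired last one by Lemma 1. So $S$ has nontrivial spectrum $\mu$. The required logits are $A_{ij}=\log(P_{ij}v_j)$. ∎

**Proof of Corollary 1.** The rates are nonpositive because both products have norm at most $\sqrt n$. Lemma 1 and $\sigma_1(\mathbf S)\ge1=\sigma_1(\mathbf P)$ give
$$\prod_{k\ge2}\sigma_k(\mathbf S)\le\prod_{k\ge2}\sigma_k(\mathbf P),$$
which proves the inequality.

For the converse, take $\tau\ge1$ so large that the lists $\lambda=(e^{\tau\gamma^P_k})_{k\ge2}$ and $\mu=(e^{\tau\gamma^S_k})_{k\ge2}$ satisfy the hypotheses of Theorem 3 with $\kappa_0=1/2$. Let $A$ be the resulting logits. Let each layer independently use $A$ with probability $1/\tau$, and be skipped otherwise.

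Then $\mathbf S=S^{N_L}$ and $\mathbf P=P^{N_L}$, where $N_L/L\to1/\tau$ almost surely. Yamamoto's theorem (1967) states that, for any square matrix $M$, the quantity $\sigma_k(M^N)^{1/N}$ converges to the $k$-th largest modulus of an eigenvalue of $M$. Applying it to $S$ and $P$ gives the prescribed rates. ∎
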